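\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Rates for Optimal Transport Regression Under Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

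\begin{document}
\maketitle

\begin{abstract}
In optimal transport regression, a response distribution is the image of a covariate distribution under an unknown monotone map, followed by a random monotone perturbation. The minimax squared risk from $N$ pairs is known to be of order $N^{-2/3}$ when the covariates are point masses. We determine it for every law of the covariate and every $N$, up to a factor $\log^2(eN)$, as an integrated local modulus of continuity. We characterise the laws for which the risk is of order $N^{-1}$, and find the exact constant when the noise preserves the domain. For empirical measures of $k\ge2$ uniform points the exact order is $N^{-1}+k^{-1}N^{-2/3}(\log N)^{-1/3}$. For uniform distributions on a sliding window of half-width $\delta$ it is $\min\{N^{-2/3},N^{-1}\delta^{-1/2}\}$, and Fr\'echet least squares can miss this by a power of $N$.
\end{abstract}

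{\footnotesize\tableofcontents}

\section{Introduction}

Regression between probability distributions is a functional regression problem in which the data do not form a linear space; see \cite{PZK} for a survey. Two approaches use the Wasserstein geometry. One fits a linear model between tangent spaces \cite{CLM}. The other, due to Ghodrati and Panaretos \cite{GP1}, links covariate and response by an optimal transport map. It has since been extended to higher dimensions \cite{GP3} and to several predictors \cite{CLBL}. This paper asks how well the transport map can be estimated on the line when the law of the covariate is arbitrary.

Let $\Omega=[0,1]$. The model of \cite{GP1} is
\begin{equation}\label{model}
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N.
\end{equation}
The covariates $\mu_i$ are random probability measures on $\Omega$, and we call their common law $P_M$ the \emph{design}. The unknown map $T_0$ belongs to the set $\cT$ of non-decreasing maps from $\Omega$ to $\Omega$. The errors $T_{\epsilon_i}$ are random non-decreasing maps whose mean is the identity. Accuracy is measured in the norm $\norm{\cdot}$ of $L^2(Q)$, where $Q=\int\mu\dd P_M(\mu)$. The Fr\'echet least squares estimator is
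\begin{equation}\label{LS}
\hat T^{\mathrm{LS}}_N\in\arg\min_{T\in\cT}\sum_{i=1}^N d_{\mathcal W}^2(T\#\mu_i,\nu_i),
\end{equation}
with $d_{\mathcal W}$ the $2$-Wasserstein distance.

It is shown in \cite{GP1} that $\norm{\hat T_N^{\mathrm{LS}}-T_0}=O_P(N^{-1/3})$, and the main theorem of \cite{GP2} is a minimax lower bound of the same order.\footnote{The display in that theorem has a squared norm, but its proof concerns the norm itself. We use squared norms throughout, so the rate of \cite{GP1,GP2} reads $N^{-2/3}$.} That bound is proved by taking the covariates to be point masses, which turns \eqref{model} into isotonic regression. It therefore describes the hardest designs. It does not give the rate under any other design, or say whether \eqref{LS} attains that rate.

Our purpose is to give the rate design by design. Theorem \ref{main} does so with no condition on $P_M$, in terms of a deterministic quantity $\Psi_N$. Its upper and lower bounds on the squared risk differ by a factor of order $\log^2(eN)$, and there is no gap in the parametric case. Corollary \ref{examples} recovers the rate of \cite{GP2} and gives exact orders for two families of designs that lie between point masses and fully supported covariates. Proposition \ref{lse} shows that least squares is not rate optimal in one of these families.

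Moduli of continuity are known to govern the estimation of a single linear functional in a convex model, by work of Donoho and Liu \cite{DL} and, with the $\chi^2$-divergence that we use, Polyanskiy and Wu \cite{PW}. Applied to $T_0(x)$, that theory selects a least favourable map separately for each $x$. This is too pessimistic here: with uniformly located point masses, a possible jump next to $x$ makes uniformly consistent estimation of $T_0(x)$ impossible. We use instead a local modulus, of the kind employed as a pointwise benchmark by Cai, Low and Xia \cite{CLX}, and show that one may integrate over $x$ \emph{before} maximising over the map. Our lower bounds use a noise law under which \eqref{model} becomes an interval censoring problem \cite{GW,SY}. With two inspection times, the pointwise squared error at a regular distribution function is known to have order $(N\log N)^{-2/3}$ \cite{Birge,GK}. The logarithm in Corollary \ref{examples}(c) has the same origin, namely inspections that fall close together.

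\section{Regularity Conditions}

We work under the following conditions.

\begin{assumption}\label{A1}
The covariates $\mu_1,\dots,\mu_N$ are i.i.d.\ with an arbitrary Borel law $P_M$ on $\mathcal W_2(\Omega)$.
\end{assumption}

\begin{assumption}\label{A2}
The errors $T_{\epsilon_i}:\Omega\to\R$ are i.i.d., jointly measurable, non-decreasing random maps, independent of the covariates. For some $\sigma\ge1/2$ and all $y\in\Omega$, $\E T_\epsilon(y)=y$ and $\Var T_\epsilon(y)\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{A3}
The map $T_0$ belongs to $\cT$.
\end{assumption}

These follow \cite{GP2}, with two changes. We bound the variance of the noise, as is needed for a risk bound that is uniform over noise laws. We also drop the requirement that $T_0$ have a finite derivative $Q$-almost everywhere, which is automatic when $Q$ is absolutely continuous. The mean condition is imposed in \cite{GP2} for almost every $y$; by monotonicity it then holds at every interior point.

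The noise law is unknown, and we define
\[
R_{N,\sigma}=\inf_{\hat T_N}\ \sup_{T_0\in\cT}\ \sup_{\text{law of }T_\epsilon}\E\norm{\hat T_N-T_0}^2 .
\]
The infimum is over estimators with values in $\cT$, which may depend on $P_M$ and $\sigma$. We write $R_N$ for the same quantity when the errors are required to map $\Omega$ into $\Omega$, as in \cite{GP1}. Such errors have variance at most $1/4$, so $R_N\le R_{N,\sigma}$.

All our minimax lower bounds remain true when the noise is known to be the \emph{threshold noise}
\begin{equation}\label{threshold}
T_\epsilon(y)=\one\{y>V\},\qquad V\text{ uniform on }(0,1).
\end{equation}
The Gaussian shifts used in \cite{GP2} would not serve for general designs, since they reveal $T_0(x)-T_0(x')$ exactly whenever $x$ and $x'$ are atoms of the same covariate.

Below, $L_N=\log(eN)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal, except that upper bounds for $R_{N,\sigma}$ may depend on $\sigma$.

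\section{Minimax Rate}

We first define the quantity that gives the rate. Extend each $T\in\cT$ by $T(-\infty)=0$ and $T(+\infty)=1$, so that a difference $g$ of two such maps vanishes at $\pm\infty$. The \emph{gaps} of a finite set $S\subset\Omega$ are the pairs $(a,b)$ of consecutive points of $S\cup\{\pm\infty\}$. Writing $\Delta g=g(b)-g(a)$, put
\[
e_T(g;S)=\sum_{\text{gaps of }S}\frac{(\Delta g)^2}{\Delta T},
\]
with $0/0=0$ and $u/0=\infty$ for $u>0$. By the Cauchy--Schwarz inequality, $e_T(g;S)$ increases with $S$. Draw $\mu\sim P_M$ and then $X_1,X_2,\dots$ independently from $\mu$, and let $S_m=\{X_1,\dots,X_m\}$. The \emph{energy} of $g$ at $T$ is
\[
\cE_T(g)=\lim_{m\to\infty}\cE^m_T(g),\qquad \cE_T^m(g)=\E\,e_T(g;S_m).
\]
For finitely supported covariates this is just $\E\,e_T(g;\operatorname{supp}\mu)$. Finally, set
\[
\cG_N(T)=\{g:\ T+g\in\cT,\ \cE_T(g)\le 1/N\},\qquad
\omega_N(T,x)=\sup_{g\in\cG_N(T)}|g(x)|,
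\]
\[
\Psi_N=\sup_{T\in\cT}\int\omega_N(T,x)^2\dd Q(x).
\]

\begin{theorem}\label{main}
There is a universal constant $c>0$ such that, in Model \eqref{model} under Assumptions \ref{A1}--\ref{A3}, the following hold for every design $P_M$.
\begin{enumerate}
\item[(i)] For all $N\ge1$,
\[
\frac{c\,\Psi_N}{\log^2(eN)}\ \le\ R_N\ \le\ R_{N,\sigma}\ \le\ 315\,(5+4\sigma)^4\,\Psi_N .
\]
\item[(ii)] $NR_N\ge c\,n\Psi_n$ whenever $1\le n\le\sqrt N$.
\item[(iii)] $\lim_N NR_N=\sup_N NR_N=\lim_N N\Psi_N=\Lambda$, where
\[
\Lambda=\sup_{T\in\cT}\int\sup_{g:\,T+g\in\cT}\frac{g(x)^2}{\cE_T(g)}\dd Q(x)\ \in[1/4,\infty].
\]
\end{enumerate}
\end{theorem}

Thus the rate is parametric if and only if $\Lambda<\infty$. By (ii), the logarithm in (i) can be dropped whenever $N\Psi_N$ is of the order of a power of $L_N$. It can also be dropped for each of the particular designs below. We do not know whether it can always be dropped. The upper bound is proved through the minimax theorem and does not come with an efficient algorithm.

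\begin{corollary}\label{examples}
For every design, $N^{-1}\lesssim R_N\le R_{N,\sigma}\lesssim N^{-2/3}$. Moreover:
\begin{enumerate}
\item[(a)] If $\mu=\delta_X$ and $X$ has an atomless law, then $R_N\asymp N^{-2/3}$.
\item[(b)] If $Q\ll\mu$ almost surely, then $NR_N\to1/4$.
\item[(c)] If $\mu$ is the empirical measure of $k\ge2$ independent uniform points of $\Omega$, then, uniformly in $k$ and $N$,
\[
R_N\asymp\frac1N+\frac{1}{k\,N^{2/3}L_N^{1/3}} .
\]
\item[(d)] If $\mu$ is uniform on $[U-\delta,U+\delta]\cap\Omega$, with $U$ uniform on $\Omega$, then, uniformly in $0<\delta\le1$ and $N$,
\[
R_N\asymp\min\Big\{\frac1{N^{2/3}},\ \frac1{N\sqrt\delta}\Big\}.
\]
\end{enumerate}
In all four cases $R_{N,\sigma}$ and $\Psi_N$ have the same order as $R_N$.
\end{corollary}

Part (a) is the rate of \cite{GP2}. By (c), two atoms already give a faster rate, and the rate is parametric exactly when $k\gtrsim(N/L_N)^{1/3}$. For comparison, a mean curve of smoothness one, observed at $k$ random points per curve with independent measurement errors, has risk $N^{-1}+(Nk)^{-2/3}$ \cite{CY}. Additional points are worth more here because monotonicity ties together the errors within one response. Least squares does not make full use of this.

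\begin{proposition}\label{lse}
Under the design in Corollary \ref{examples}(d) with $N^{-1/3}\le\delta\le1$, there are an affine $T_0\in\cT$ and errors that are homeomorphisms of $\Omega$ such that every version of \eqref{LS} satisfies
\[
\E\norm{\hat T_N^{\mathrm{LS}}-T_0}^2\gtrsim\frac1{N\delta}\asymp\frac{R_N}{\sqrt\delta}.
\]
\end{proposition}

At $\delta=N^{-1/3}$, least squares has risk at least of order $N^{-2/3}$, while the minimax risk is of order $N^{-5/6}$.

\subsection{Properties of the energy}

A superscript $m$ on $\cG$, $\omega$ or $\Psi$ means that $\cE$ is replaced by $\cE^m$. Let $\omega_N^\pm(T,x)=\sup_{g\in\cG_N(T)}\pm g(x)$, so that $\omega_N=\omega_N^+\vee\omega_N^-$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $\cE_T(g)\ge4\E\sup_lg(X_l)^2\ge4\norm g^2$, and $\cE_T(g\vee h)\le\cE_T(g)+\cE_T(h)$.
\item[(b)] Each of $\omega_N^\pm(T,\cdot)$ is the pointwise supremum of $\pm g$ over a countable subset of $\cG_N(T)$.
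\item[(c)] $\Psi_N$ is non-increasing, $N\Psi_N$ is non-decreasing, and $1/(4N)\le\Psi_N\le1$.
\item[(d)] $\cG_N(T)$ is sequentially compact under pointwise convergence. Also $\lim_m\Psi^m_N=\Psi_N$ and $\lim_NN\Psi_N=\Lambda$.
\end{enumerate}
Parts (b) and (c) also hold with the superscript $m$.
\end{lemma}

\begin{proof}
(a) Use $e_T(g;\{x\})\ge4g(x)^2$, monotonicity in $S$, and $|\Delta(g\vee h)|\le|\Delta g|\vee|\Delta h|$.

(b) The function $T+\omega_N^+=\sup_g(T+g)$ is non-decreasing. Choose a countable subfamily that has the same supremum at the rationals of $\Omega$ and at the discontinuities of this function. By monotonicity it has the same supremum everywhere. The case of $\omega_N^-$ is symmetric.

(c) The sets $\cG_N(T)$ decrease with $N$. Since $\cT$ is convex and $\cE_T$ is homogeneous of degree two,
\begin{equation}\label{scaling}
N\omega_N(T,x)^2=\sup_{g:\,T+g\in\cT}g(x)^2\min\{N,1/\cE_T(g)\},
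\end{equation}
which is non-decreasing in $N$. For the lower bound take $T=1/2$ and $g=1/(2\sqrt N)$ on $\Omega$.

(d) The function $(u,v)\mapsto u^2/v$ is lower semicontinuous on $\R\times[0,\infty)$. By Fatou's lemma, each $\cE^l_T(g)$ is lower semicontinuous along pointwise convergent sequences of pairs $(T,g)$. Compactness now follows from Helly's selection theorem.

Clearly $\Psi_N^m$ is non-increasing in $m$ and at least $\Psi_N$. Choose $T_m$ with $\norm{\omega_N^m(T_m,\cdot)}^2\ge\Psi_N^m-1/m$, and pass to a subsequence along which $T_m\to T$ everywhere. Fix $x$, and choose $g_m\in\cG_N^m(T_m)$ with $|g_m(x)|\ge\omega_N^m(T_m,x)-1/m$. Every subsequence of $(g_m)$ has a further subsequence with a pointwise limit $g$. This limit has $T+g\in\cT$ and $\cE_T^l(g)\le1/N$ for all $l$. Hence $\limsup_m\omega_N^m(T_m,x)\le\omega_N(T,x)$. All these functions are bounded by one, so the reverse Fatou lemma gives $\lim_m\Psi_N^m\le\Psi_N$. The last assertion follows from \eqref{scaling} and monotone convergence.
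\end{proof}

\begin{lemma}\label{chi}
Let $P_T$ be the law of $(\mu,\nu)$ under the map $T$ and the noise \eqref{threshold}. Then $T\mapsto P_T$ is affine, and $\chi^2(P_{T+g}\|P_T)\le\cE_T(g)$ whenever $T,T+g\in\cT$.
\end{lemma}

\begin{proof}
Let $D_m=(\mu,(X_l,\one\{T(X_l)>V\})_{l\le m})$. Given $\mu$ and $X_1,\dots,X_m$, the indicators identify the gap $(a,b)$ of $S_m$ for which $T(a)\le V<T(b)$. Each gap has probability $\Delta T$. So the law of $D_m$ is affine in $T$, and the $\chi^2$-divergence between its laws under $T+g$ and $T$ equals $\cE_T^m(g)$.

The law of $D_\infty$ is then affine too. If $\cE_T(g)<\infty$, the likelihood ratios form an $L^2$-bounded martingale, so the divergence for $D_\infty$ is $\cE_T(g)$. Finally, $\nu$ is almost surely the Bernoulli law with parameter $\lim_m m^{-1}\sum_{l\le m}\one\{T(X_l)>V\}$. Thus $(\mu,\nu)$ is a function of $D_\infty$, and the data processing inequality applies.
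\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{main}}

We bound the Bayes risk of every finitely supported prior. The idea is that a posterior spread much larger than the local modulus must fall quickly with the next observation. Tracking the decrease of variance under successive conditioning is a familiar device, for instance in stochastic localisation \cite{Eldan}. Here we track the variance together with an asymmetric squared loss of the kind introduced in \cite{NP}, which lets us control the two tails of the posterior separately.

\medskip\noindent\emph{Step 1: reduction to a dominated convex model.}
Fix $m$. Since $T_\epsilon\circ T_0$ is non-decreasing and pushes $\mu$ to $\nu$, it agrees $\mu$-almost everywhere with $F_\nu^{-1}\circ F_\mu$, where $F_\mu$ is the distribution function and $F_\nu^{-1}$ the left-continuous quantile function. From $(\mu,\nu)$ we can therefore simulate
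\[
Z=(X_l,Y(X_l))_{l\le m},\qquad Y(x)=\lfloor T_\epsilon(T_0(x))+V'\rfloor,
\]
with $V'$ an independent uniform variable on $(0,1)$. The random function $Y$ is non-decreasing, integer-valued and independent of the $X_l$, and $\E Y=T_0$. Set $Y(-\infty)=0$ and $Y(+\infty)=1$. The total variation of the extended function is
\[
W=|Y(0)|+Y(1)-Y(0)+|1-Y(1)|=1+2Y(0)_-+2(Y(1)-1)_+ .
\]
We have $1\le W\le5+2|T_\epsilon(0)|+2|T_\epsilon(1)-1|$, so $\E W^2\le A:=(5+4\sigma)^2$. If the errors map $\Omega$ into $\Omega$, then $W=1$ and we take $A=1$ instead.

Let $\Theta$ be the convex set of laws of jointly measurable, non-decreasing, integer-valued random functions $Y$ on $\Omega$ with $\E Y\in\cT$ and $\E W^2\le A$. For $\vartheta\in\Theta$ put $T_\vartheta=\E_\vartheta Y$. Let $p_\vartheta$ be the density of $Z$ with respect to $\lambda$, the product of the law of $(X_l)_{l\le m}$ and counting measure on $\mathbb Z^m$. Both $T_\vartheta$ and $p_\vartheta$ are affine in $\vartheta$.

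\medskip\noindent\emph{Step 2: the modulus of the reduced model.}
We claim that for each $\vartheta\in\Theta$ there is $F_\vartheta\in\cT$ such that
\begin{equation}\label{modulus}
|T_{\vartheta'}(x)-T_\vartheta(x)|\le A\,\omega_n^m(F_\vartheta,x)\big(1+\sqrt{n\chi^2}\big)
\end{equation}
for all $x\in\Omega$, all $n\ge1$ and all $\vartheta'\in\Theta$ with $\chi^2:=\chi^2(p_{\vartheta'}\|p_\vartheta)<\infty$.

Take $F(x)=F_\vartheta(x)=A^{-1}\E_\vartheta[W\{|Y(0)|+Y(x)-Y(0)\}]$ on $\Omega$. Then $F\in\cT$, and for every pair $a<b$ in $\Omega\cup\{\pm\infty\}$,
\[
\Delta T_\vartheta\le\E_\vartheta[W|\Delta Y|]\le A\,\Delta F .
\]
Hence $g=(T_{\vartheta'}-T_\vartheta)/A$ satisfies $F+g\in\cT$. For $\eta>0$, give each gap the bounded weight $\alpha=\Delta g/(\Delta F+\eta)$. Summing over the gaps of $S_m$, define
\[
H=\sum\alpha\,\Delta Y,\qquad \cE_\eta=\E\sum\alpha\,\Delta g .
\]
The statistic $H$ is a function of $Z$, and $\E_{\vartheta'}H-\E_\vartheta H=A\cE_\eta$. Since $\sum|\Delta Y|\le W$,
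\[
\E_\vartheta H^2\le\E_\vartheta\Big[W\sum\alpha^2|\Delta Y|\Big]\le A\,\E\sum\alpha^2\Delta F\le A\cE_\eta .
\]
The Cauchy--Schwarz inequality gives $(A\cE_\eta)^2\le\chi^2A\cE_\eta$. Letting $\eta\downarrow0$ yields $\cE_F^m(g)\le\chi^2/A\le\chi^2$. Thus $g/(1+\sqrt{n\chi^2})\in\cG_n^m(F)$, which proves \eqref{modulus}.

\medskip\noindent\emph{Step 3: the effect of one observation.}
Let $\pi$ be a finitely supported prior on $\Theta$, with barycentre $\bar\vartheta\in\Theta$. Draw $\vartheta\sim\pi$ and $Z\sim p_\vartheta$, and let $\pi_Z$ be the posterior. Put
\[
u(x)=A\,\omega_n^m(F_{\bar\vartheta},x),\qquad\text{so that}\qquad\norm u^2\le\kappa_n:=A^2\Psi_n^m .
\]
Fix $x$ and write $\theta=T_\vartheta(x)$. For a function $w$ of $\vartheta$, let $s(w)$ be the standard deviation of $\E[w\mid Z]$. This is a seminorm that vanishes on constants. For $w\ge0$ we have
\begin{equation}\label{tilt}
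|\Cov(w,\theta)|\le u(x)\big(\E w+\sqrt n\,s(w)\big).
\end{equation}
Indeed, this is trivial if $\E w=0$. Otherwise $\vartheta'=\E[w\vartheta]/\E w$ belongs to $\Theta$ and satisfies
\[
T_{\vartheta'}(x)-T_{\bar\vartheta}(x)=\frac{\Cov(w,\theta)}{\E w},\qquad
\frac{p_{\vartheta'}}{p_{\bar\vartheta}}(Z)=\frac{\E[w\mid Z]}{\E w},
\]
so \eqref{tilt} follows from \eqref{modulus}.

Let $\rho(r)=r^2+r_+^2$, and define
\[
v_x(\pi)=\Var\theta,\qquad \phi_x(\pi)=v_x(\pi)+\min_{a\in\R}\E\rho(\theta-a),\qquad d_x=\phi_x(\pi)-\E\phi_x(\pi_Z).
\]
Then $2v_x\le\phi_x\le3v_x$. Let $a$ attain the minimum, and put $w_\pm=(\theta-a)_\pm$ and $\psi=\rho'(\theta-a)/2=2w_+-w_-$. By optimality, $\E\psi=0$. In the minimisation under $\pi_Z$, try the value $a+\E[\psi\mid Z]/2$. The inequality $\rho(r-t)\le\rho(r)-t\rho'(r)+2t^2$ shows that the expected minimum falls by at least $s(\psi)^2/2$. The expected variance falls by exactly $s(\theta)^2$. Therefore
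\[
d_x\ge s(\theta)^2+\tfrac12s(\psi)^2 .
\]
Since $w_+=\psi-(\theta-a)$ and $w_-=\psi-2(\theta-a)$,
\[
s(w_+)+s(w_-)\le3s(\theta)+2s(\psi)\le\sqrt{17d_x}.
\]
Also $\E w_++\E w_-=\E|\theta-a|\le\sqrt{\phi_x}$ and $v_x=\Cov(w_+,\theta)-\Cov(w_-,\theta)$. Applying \eqref{tilt} to $w_+$ and $w_-$ gives
\[
\phi_x\le3u(x)\big(\sqrt{\phi_x}+\sqrt{17nd_x}\big)\le\tfrac12\phi_x+\tfrac92u(x)^2+\tfrac n4d_x+153\,u(x)^2 .
\]
After rearranging and integrating,
\begin{equation}\label{onestep}
\int\phi_x(\pi)\dd Q(x)\le315\,\kappa_n+\frac n2\int d_x\dd Q(x).
\end{equation}

\medskip\noindent\emph{Step 4: iteration.}
Let $\pi_t$ be the posterior after $t$ observations. Put $\Phi_t=\E\int\phi_x(\pi_t)\dd Q$ and $B_t=\E\int v_x(\pi_t)\dd Q$, so that $B_t$ is the Bayes risk. Apply \eqref{onestep} to $\pi_t$ with $n=t+2$ and take expectations. This gives $(t+2)\Phi_{t+1}\le t\Phi_t+630\kappa_{t+2}$. For $t<N$, Lemma \ref{basic}(c) gives $(t+1)\kappa_{t+2}\le(t+1)\kappa_{t+1}\le N\kappa_N$, and hence
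\[
(t+1)(t+2)\Phi_{t+1}\le t(t+1)\Phi_t+630N\kappa_N .
\]
Summing over $t=0,\dots,N-1$ yields
\begin{equation}\label{bayes1}
B_N\le\Phi_N/2\le315\,\kappa_N .
\end{equation}

For the exact constant we need a second bound. Take $w=\theta\in[0,1]$ in \eqref{tilt}, again under $\pi_t$. Integration and the Cauchy--Schwarz inequality give
\[
B_t\le\sqrt{\kappa_n}+\sqrt{n\kappa_n(B_t-B_{t+1})}.
\]
The numbers $b_t=B_t-\sqrt{\kappa_n}$ are non-increasing. If $b_N>0$, then $b_tb_{t+1}\le b_t^2\le n\kappa_n(b_t-b_{t+1})$ for $t<N$, so $1/b_{t+1}\ge1/b_t+1/(n\kappa_n)$. Whatever the sign of $b_N$, it follows that
\begin{equation}\label{bayes2}
B_N\le\sqrt{\kappa_n}+n\kappa_n/N\qquad\text{for every }n\ge1.
\end{equation}

\medskip\noindent\emph{Step 5: from Bayes to minimax.}
The $[0,1]$-valued measurable functions of $(Z_1,\dots,Z_N,x)$ form a convex, weak-$*$ compact subset of $L^\infty(\lambda^N\otimes Q)$. The risk of such a function $f$ at $\vartheta$ is
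\[
\sup_{h\text{ bounded}}\int\{2h(f-T_\vartheta)-h^2\}\,p_\vartheta^{\otimes N}\dd(\lambda^N\otimes Q),
\]
so it is convex and weak-$*$ lower semicontinuous in $f$. Its average under a finitely supported prior is affine in the prior. By Theorem \ref{fan}, some estimator has maximal risk over $\Theta$ bounded as in \eqref{bayes1} and \eqref{bayes2}. Average it over the auxiliary randomness of Step 1, and project it onto $\cT$, which is closed and convex in $L^2(Q)$. Neither operation increases the risk. Letting $m\to\infty$ and using Lemma \ref{basic}(d), we obtain
\[
R_{N,\sigma}\le315(5+4\sigma)^4\Psi_N,\qquad R_N\le\sqrt{\Psi_n}+n\Psi_n/N .
\]
The first inequality is the upper bound in (i). If $\Lambda<\infty$, letting $n\to\infty$ in the second gives $NR_N\le\Lambda$, which is the upper bound in (iii). \qed

\subsection{Proof of the lower bounds in Theorem \ref{main}}

We use the noise \eqref{threshold}. For a general design, the perturbations that realise the modulus at different points may overlap heavily, so we cannot simply add disjoint bumps. We combine them by pointwise maxima instead, and select them by the greedy rule for submodular maximisation \cite{NWF}.

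\medskip\noindent\emph{Step 1: finitely many perturbations suffice.}
Fix $n\ge1$ and choose $T$ with $\norm{\omega_n(T,\cdot)}^2\ge\Psi_n/2$. One of $\omega_n^\pm(T,\cdot)$ has squared norm at least $\Psi_n/4$. We assume that it is $\omega:=\omega_n^+(T,\cdot)$. The other case is the same with the signs of the perturbations reversed, since $\cT$ is closed under minima as well as maxima. Put
\[
r=\norm\omega\ge\tfrac12\sqrt{\Psi_n}\ge\frac1{4\sqrt n},\qquad K=\lceil4/r\rceil\le17\sqrt n .
\]
Let $\cG^+$ consist of the non-negative members of $\cG_n(T)$. It contains $g\vee0$ for every $g\in\cG_n(T)$, so its pointwise supremum is $\omega$. We claim that there are $h_1,\dots,h_K\in\cG^+$ with
\begin{equation}\label{cover}
\norm{\omega-\max_jh_j}\le r/2 .
\end{equation}
By Lemma \ref{basic}(b), $\{T+\omega>j/K\}$ is a countable union of sets $\{T+h>j/K\}$ with $h\in\cG^+$. These are upper intervals of $\Omega$, and so they are nested. One of them, given by $h_j$ say, therefore exhausts the union up to a set of arbitrarily small $Q$-measure. Outside these $K$ exceptional sets, $0\le\omega-\max_jh_j\le1/K\le r/4$. This proves \eqref{cover}.

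\medskip\noindent\emph{Step 2: greedy selection.}
In this step and the next, take $n=N$. Write $\langle h\rangle=\int h\omega\dd Q$, so that $\langle|h|\rangle\le r\norm h$. Starting from $f_0=0$, choose $g_j\in\cG^+$ to maximise $\langle(g-f_{j-1})_+\rangle$. The maximum is attained, by Lemma \ref{basic}(d). Call it $\gamma_j$, and set $f_j=f_{j-1}\vee g_j$. Then $\gamma_j$ is non-increasing and $\langle f_j\rangle=\gamma_1+\dots+\gamma_j$.

Choose $q\le K$ with $q\gamma_q=\beta:=\max_{j\le K}j\gamma_j$. By \eqref{cover},
\[
\frac{r^2}2\le\langle\max_jh_j\rangle\le\langle f_{K-1}\rangle+\sum_{j=1}^K\langle(h_j-f_{K-1})_+\rangle
\le\sum_{j<K}\gamma_j+K\gamma_K\le\beta(2+\log K).
\]
Hence $\beta\gtrsim r^2/L_N$.

\medskip\noindent\emph{Step 3: a packing.}
Let $I$ be the set of integers $j$ with $16q/17<j\le q$. Put $p=|I|\ge q/17$ and $i=\min I$. The choice of $q$ gives $\gamma_i\le\beta/i\le\frac{17}{16}\gamma_q$. For $J\subset I$ define
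\[
g_J=f_{i-1}\vee\max_{j\in J}g_j,\qquad g_\emptyset=f_{i-1}.
\]
This is a maximum of at most $q$ members of $\cG^+$, so $T+g_J\in\cT$ and $\cE_T(g_J)\le q/N$.

Build $g_J$ from $f_{i-1}$ by including the indices of $J$ in increasing order. Just before $j$ is included, the current function lies between $f_{i-1}$ and $f_{j-1}$. Including $j$ therefore increases $\langle\cdot\rangle$ by an amount between $\gamma_j$ and $\gamma_i$, and so
\[
|J|\gamma_q\le\langle g_J\rangle-\langle f_{i-1}\rangle\le\tfrac{17}{16}|J|\gamma_q .
\]
Since $|g_J-g_{J'}|=2g_{J\cup J'}-g_J-g_{J'}$, we get
\[
r\norm{g_J-g_{J'}}\ge\gamma_q\big\{2|J\cup J'|-\tfrac{17}{16}(|J|+|J'|)\big\}\ge\gamma_q\big(|J\triangle J'|-p/8\big).
\]
Let $\mathcal J$ be the family of subsets of $I$ in Lemma \ref{testing}(a). The maps $T_J=T+g_J/40$, $J\in\mathcal J$, belong to $\cT$. Their mutual distances are at least
\[
\frac{p\gamma_q}{320\,r}\gtrsim\frac\beta r\gtrsim\frac{\sqrt{\Psi_N}}{L_N}.
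\]
By Lemma \ref{chi} and $\KL\le\chi^2$,
\[
\KL(P_{T_J}^{\otimes N}\|P_T^{\otimes N})\le\frac q{1600}\le\frac{17p}{1600}\le\frac1{10}\log|\mathcal J| .
\]
Apply Lemma \ref{testing}(b) to the test that selects the $T_J$ nearest to a given estimator. This gives $R_N\gtrsim\Psi_N/L_N^2$ and completes the proof of (i).

\medskip\noindent\emph{Step 4: parts (ii) and (iii).}
Take any $n$, $T$ and $K$, any $g_1,\dots,g_K\in\cG_n(T)$, and $0<\eta<1$. For $\tau\in[0,\eta/K]^K$, the map $T_\tau=T+\sum_j\tau_jg_j$ is a convex combination of $T$ and the $T+g_j$. By Lemma \ref{chi},
\[
\frac{\mathrm dP_{T_\tau}}{\mathrm dP_T}=1+\sum_j\tau_j\zeta_j\ge1-\eta,\qquad
\zeta_j=\frac{\mathrm dP_{T+g_j}}{\mathrm dP_T}-1,\qquad\int\zeta_j^2\dd P_T\le\frac1n .
\]
So the Fisher information of the sample for $\tau_j$ is at most $N/\{(1-\eta)n\}$.

Give the $\tau_j$ independent priors as in Lemma \ref{vantrees}. For each $x$, apply that lemma to a coordinate $j$ that maximises $|g_j(x)|$, conditionally on the other coordinates. Integrating over $x$ gives
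\begin{equation}\label{vt}
R_N\ge\frac{\norm{\max_j|g_j|}^2}{N/\{(1-\eta)n\}+4\pi^2K^2/\eta^2}.
\end{equation}
With $\eta=1/2$ and the functions in \eqref{cover}, this yields $R_N\gtrsim\Psi_n/(N/n+n)$, which proves (ii).

Letting $N\to\infty$ and then $\eta\to0$ in \eqref{vt} gives $\liminf_NNR_N\ge n\norm{\max_j|g_j|}^2$. By Lemma \ref{basic}(b) and monotone convergence, the supremum of the right side over $T$, $K$ and the $g_j$ is $n\Psi_n$. Letting $n\to\infty$ completes the proof of (iii). \qed

\subsection{Proof of Corollary \ref{examples}}

Theorem \ref{main}(ii) with $n=1$ gives $R_N\gtrsim1/N$ for every design. In case (b), Lemma \ref{basic}(a) shows that each $g\in\cG_N(T)$ has $g^2\le1/(4N)$ $Q$-almost everywhere. By Lemma \ref{basic}(b,c), $\Psi_N=1/(4N)$, and (b) follows from Theorem \ref{main}(iii). For the remaining claims we bound $\Psi_N$ from above and $R_N$ from below. For subsets of $\Omega$, $|\cdot|$ denotes Lebesgue measure.

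\medskip\noindent\emph{Upper bound for every design.}
The substitution $T\mapsto1-T(1-\cdot)$, together with reflection of the design, exchanges $\omega_N^+$ and $\omega_N^-$. It therefore suffices to treat $\omega_N^+$, both here and in case (c). Fix $T$, and for $0<t\le1$ put
\[
E_t=\{x:\omega_N^+(T,x)>3t\},\qquad J_x=\{y\in[x,1]:T(y)\le T(x)+t\}.
\]
Then $\norm{\omega_N^+(T,\cdot)}^2=18\int_0^1tQ(E_t)\dd t$. Because $T+g$ is non-decreasing,
\begin{equation}\label{plateau}
\text{for each }x\in E_t\text{ there is }g\in\cG_N(T)\text{ with }g>2t\text{ on }J_x .
\end{equation}
By Lemma \ref{basic}(a), $Q(J_x)\le1/(16Nt^2)$ for $x\in E_t$. Partition $\Omega$ into at most $2/t$ intervals $D=\{jt\le T<(j+1)t\}$. The set $E_t\cap D$ is covered by the nested intervals $D\cap[x,1]\subset J_x$, $x\in E_t\cap D$, so its $Q$-measure is at most $1/(16Nt^2)$. Hence $Q(E_t)\le\min\{1,1/(Nt^3)\}$, and integration gives $\Psi_N\lesssim N^{-2/3}$.

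\medskip\noindent\emph{Upper bound in (c).}
Here $Q$ is Lebesgue measure. Pairs $y<z$ of consecutive atoms have intensity $k(k-1)(1-z+y)^{k-2}$, which is at least $k^2/e$ when $z-y\le1/k$. Thus
\begin{equation}\label{pairs}
\cE_T(g)\ge\frac{k^2}e\iint_{0<z-y\le1/k}\frac{(g(z)-g(y))^2}{T(z)-T(y)}\dd y\dd z .
\end{equation}
Suppose that $s:=Nt^2\ge4$, and set $b=1/(ks)$ and $b'=1/(ks^{3/4})$, so that $b<b'<1/k$. Let $x\in E_t$ with $x\le1-b'$. Take $g$ from \eqref{plateau}, and put $H=\{g>t\}\supset J_x$. Lemma \ref{basic}(a) gives $4t^2(1-e^{-k|H|})\le1/N$, whence $|H|\le b$.

We show that the maximal slope
\[
T^*(x)=\sup_{x<y\le1}\frac{T(y)-T(x)}{y-x}
\]
must be large, and may assume that it is finite. The interval $J_x$ ends before $1$, so
\[
t/T^*(x)\le|J_x|\le b .
\]
For $y\in J_x$ and $z\in[x,x+b']\setminus H$ we have $0<z-y\le1/k$, $g(y)-g(z)>t$ and $T(z)-T(y)\le T^*(x)(z-x)$. Since $1/(z-x)$ is decreasing in $z$ and $|H|\le b$, \eqref{pairs} gives
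\[
\frac1N\ge\frac{k^2t^2|J_x|}{e\,T^*(x)}\int_b^{b'}\frac{\mathrm dv}v\ge\frac{k^2t^3\log s}{4e\,T^*(x)^2}.
\]
The last two displays show that $T^*(x)\gtrsim k\max\{Nt^3,(Nt^3\log s)^{1/2}\}$. The Hardy--Littlewood maximal inequality for the measure $\mathrm dT$ states that $|\{T^*\ge v\}|\lesssim1/v$. Therefore
\[
|E_t|\lesssim\frac1{k(Nt^2)^{3/4}}+\frac1k\min\Big\{\frac1{Nt^3},\ \frac1{\{Nt^3\log(Nt^2)\}^{1/2}}\Big\},\qquad t\ge2N^{-1/2}.
\]

We integrate against $t\dd t$, splitting at $t_0=2N^{-1/2}$, $t_1=2N^{-2/5}$ and $t_2=2(L_N/N)^{1/3}$. The range $t\le t_0$ contributes $O(1/N)$. The first term contributes $O(k^{-1}N^{-3/4})$. The second contributes $O(k^{-1}N^{-7/10})$ on $[t_0,t_1]$. Beyond $t_1$ we have $\log(Nt^2)\gtrsim L_N$, so the rest of its contribution is at most of order
\[
\frac1k\Big(\frac{t_2}{NL_N}\Big)^{1/2}+\frac1{kNt_2}\asymp\frac1{kN^{2/3}L_N^{1/3}} .
\]
This dominates the other terms that involve $k$, and proves the required bound on $\Psi_N$.

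\medskip\noindent\emph{Upper bound in (d).}
Each window has length between $\delta$ and $2\delta$, and $Q$ has a density between $1/2$ and $2$. Let $g\in\cG_N(T)$, and let $C$ be the co-countable set where both $T$ and $g$ are continuous. The $X_l$ are almost surely dense in the window. By lower semicontinuity, $e_T(g;S)\le\lim_me_T(g;S_m)$ for every finite subset $S$ of $C$ that lies in the window.

Given $x<y$ in $C$, subdivide $[x,y]$ at points of $C$ into pieces of length at most $\delta/2$. Each piece lies in the window with probability at least $\delta/2$. Hence
\[
\frac{(g(y)-g(x))^2}{T(y)-T(x)}\le\sum_{\text{pieces}}\frac{(\Delta g)^2}{\Delta T}\le\frac2{N\delta}.
\]
Divide $\Omega$ into $K=\lceil\delta^{-1/2}\rceil$ equal intervals $D$, and let $\osc_DT$ be the oscillation of $T$ on $D$. Averaging over $y\in D$ and using Lemma \ref{basic}(a), we find that for almost every $x\in D$,
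\[
g(x)^2\le2K\int_Dg(y)^2\dd y+\frac{4\osc_DT}{N\delta}\le\frac KN+\frac{4\osc_DT}{N\delta}.
\]
By Lemma \ref{basic}(b), the same bound holds almost everywhere for $\omega_N(T,x)^2$. Since $\sum_D\osc_DT\le1$, we get $\Psi_N\lesssim K/N+1/(N\delta K)\asymp1/(N\sqrt\delta)$. The bound $N^{-2/3}$ was proved above.

\medskip\noindent\emph{Lower bounds in (a), (c) and (d).}
In each case $Q$ is atomless. For $0<\ell\le1$ and an integer $K\ge1$, let
\[
T(x)=\tfrac14+\tfrac12\min\{Q([0,x])/\ell,\,1\}.
\]
Divide $[3/8,5/8]$ into $K$ equal intervals $I_j$, and put $D_j=T^{-1}(I_j)$ and $\varphi_j(x)=\dist(T(x),\R\setminus I_j)$. Then $Q(D_j)=\ell/(2K)$ and $\sum_j\norm{\varphi_j}^2\asymp\ell/K^2$.

Let $\bar\cE=\max_j\cE_T(\varphi_j)$ and $\gamma=\min\{1/2,(2N\bar\cE)^{-1/2}\}$. Each map $T_J=T+\gamma\sum_{j\in J}\varphi_j$ has increments at least half those of $T$. So $T_J\in\cT$ and $\cE_{T_J}(\gamma\varphi_j)\le2\gamma^2\bar\cE\le1/N$. Lemmas \ref{chi} and \ref{testing}(c) give
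\begin{equation}\label{assouad}
R_N\gtrsim\frac\ell{K^2}\min\Big\{1,\frac1{N\bar\cE}\Big\}.
\end{equation}
To bound $\bar\cE$, note that a gap contributes to $e_T(\varphi_j;S)$ only if it has an endpoint in $D_j$. It then contributes at most $\min\{\Delta T,1/(K^2\Delta T)\}\le1/K$. The two unbounded gaps have $\Delta T\ge1/4$ and contribute $O(K^{-2})$.

In (a), take $\ell=1$ and $K=\lceil N^{1/3}\rceil$. Then $\bar\cE\lesssim K^{-3}$, and \eqref{assouad} gives $R_N\gtrsim N^{-2/3}$.

In (c), take $\ell=1/(kL_N)$ and $K=\lceil(N/L_N)^{1/3}\rceil$. The expected number of atoms in $D_j$ is $k\ell/(2K)$. Consider a gap adjacent to an atom $y\in D_j$. If its other endpoint lies outside $[0,\ell]$, then $\Delta T\ge1/8$ and it contributes $O(K^{-2})$. If the other endpoint is $z\in[0,\ell]$, it contributes at most $K^{-2}\min\{K,2\ell/|y-z|\}$. Summing the latter bound over all $k-1$ other atoms and taking expectations gives
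\[
\bar\cE\lesssim\frac{k\ell}{K^3}\{1+k\ell\log(eK)\}\lesssim\frac1{L_NK^3}\le\frac1N .
\]
Hence $R_N\gtrsim\ell/K^2\asymp k^{-1}N^{-2/3}L_N^{-1/3}$. Together with $R_N\gtrsim1/N$, this proves (c).

In (d), take $\ell=1$ and $K=\lceil\min\{N^{1/3},\delta^{-1/2}\}\rceil$, so that $\delta\le4/K^2$. The window meets $D_j$ with probability $O(1/K+\delta)=O(1/K)$. On that event the bounded gaps together contribute at most the oscillation of $T$ on the window, which is $O(\delta)=O(K^{-2})$. So $\bar\cE\lesssim K^{-3}$, and \eqref{assouad} gives $R_N\gtrsim\min\{K^{-2},K/N\}\asymp K/N$, as required. \qed

\subsection{Proof of Proposition \ref{lse}}

Take $T_0(x)=1/4+x/2$ and $T_{\epsilon_i}(y)=y+\frac12\xi_i\min\{y,1-y,1/4\}$, with independent fair signs $\xi_i$. Then $T_{\epsilon_i}\circ T_0=T_0+\xi_i/8$, and for $T_0+g\in\cT$,
\[
d_{\mathcal W}^2((T_0+g)\#\mu_i,\nu_i)=\int(g-\xi_i/8)^2\dd\mu_i .
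\]
Let $f_i$ be the density of $\mu_i$, and put $G=(8N)^{-1}\sum_i\xi_if_i$ and $\hat g=\hat T_N^{\mathrm{LS}}-T_0$. Since $f_i\le1/\delta$, we have $\E\int G^2\dd x\le1/(N\delta)$. Comparing the criterion \eqref{LS} at $T_0+\hat g$ with its value at any $T_0+g\in\cT$ gives
\begin{equation}\label{compare}
2\int G\hat g\dd x\ge2\int Gg\dd x-\sup_xg(x)^2 .
\end{equation}

Divide $\Omega$ into $K=\lceil1/\delta\rceil$ equal intervals $D_j$. Put $\varphi_j=K\dist(\cdot,\R\setminus D_j)$ and $G_j=\int G\varphi_j\dd x$. The variable $\int\varphi_j\dd\mu$ lies in $[0,1]$ and is non-zero with probability at most $3\delta$. It is at least $1/16$ when $U\in D_j$, an event of probability at least $\delta/2$. Since $N\delta\ge1$, it follows that $\E G_j^2\asymp\delta/N$ and $\E G_j^4\lesssim(\delta/N)^2$. By H\"older's inequality, $\E|G_j|\gtrsim(\delta/N)^{1/2}$.

Now take $g=a\sum_j\operatorname{sign}(G_j)\varphi_j$ with $a=c_0(N\delta)^{-1/2}$. The condition $N\delta^3\ge1$ gives $a\le c_0\delta$. For $c_0\le1/4$ we have $|g|\le1/4$ and $|g'|\le1/2$, so $T_0+g\in\cT$. If $c_0$ is a small enough universal constant, \eqref{compare} yields
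\[
2\,\E\int G\hat g\dd x\ge2a\sum_j\E|G_j|-a^2\gtrsim\frac1{N\delta}.
\]
By the Cauchy--Schwarz inequality, $\E\int\hat g^2\dd x\gtrsim1/(N\delta)$. The density of $Q$ is at least $1/2$, so the result follows. \qed

\section{Appendix: Minimax Tools}

We record the standard results used above in the forms that we need. The first is from \cite{Fan}.

\begin{theorem}[Ky Fan]\label{fan}
Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a convex set. If $F:\mathcal A\times\mathcal B\to\R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_a\sup_bF(a,b)=\sup_b\min_aF(a,b)$.
\end{theorem}

For the next three facts see \cite[Chapter 2]{Tsybakov}.

\begin{lemma}\label{testing}
\begin{enumerate}
\item[(a)] (Varshamov--Gilbert) A set with $p\ge1$ elements has a family $\mathcal J$ of at least $e^{p/8}$ subsets such that $|J\triangle J'|\ge p/4$ for distinct $J,J'\in\mathcal J$.
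\item[(b)] (Fano) If $K\ge2$ and the probability measures $P_*,P_1,\dots,P_K$ satisfy $\KL(P_j\|P_*)\le\frac1{10}\log K$ for all $j$, then every test between $P_1,\dots,P_K$ has maximal error probability at least $1/4$.
\item[(c)] (Assouad) Let $g_1,\dots,g_K\in L^2(Q)$ satisfy $g_ig_j=0$ for $i\ne j$. Let $P_J$ be the law of the data when the target is $T+\sum_{j\in J}g_j$. If $\KL(P_{J\cup\{j\}}\|P_J)\le1$ for all $J$ and $j$, then the minimax squared $L^2(Q)$ risk over these targets is at least a universal constant times $\sum_j\norm{g_j}^2$.
\end{enumerate}
\end{lemma}

The constant in (a) comes from taking a maximal separated family and bounding the volume of a Hamming ball by Hoeffding's inequality. In (b), Fano's inequality gives the bound $1-1/10-\log2/\log K>1/4$ for $K\ge3$, and the case $K=2$ follows from Pinsker's inequality.

The last result is the van Trees inequality \cite{GL}, for a prior whose Fisher information is $4\pi^2/a^2$.

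\begin{lemma}\label{vantrees}
Let $p_\tau$, $0\le\tau\le a$, be probability densities that are absolutely continuous in $\tau$, with centred score and Fisher information at most $I$. Let $\tau$ have prior density $(2/a)\sin^2(\pi\tau/a)$. For real $\alpha$ and $\beta$, every estimator of $\alpha+\beta\tau$ has Bayes squared risk at least $\beta^2/(I+4\pi^2/a^2)$.
\end{lemma}

\end{document}
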